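\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\def\RR{\mathbb{R}}
\def\XX{\mathbf{X}}
\def\AA{\mathbf{A}}
\def\ZZ{\mathbf{Z}}
\def\EE{\mathcal{E}}
\def\1{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\bigskip}

\begin{document}

\title{On the generic existence of optimal policies for Markov decision processes with measurable and unbounded returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected total reward of a Markov decision process whose reward is only Borel measurable in the state and whose transition laws are singular. The next state is a smooth function of a shock with bounded density, of an $N$-dimensional post-decision variable and of a parameter. The usual continuity and compactness conditions are imposed in the action only. Suppose that the post-decision variable and the parameter move freely the derivatives of the dynamics in the shock, up to an order $s>N$. For rewards with summable upper bounds, we prove that some deterministic Markov policy is optimal from every initial state, except for a set of parameters of Hausdorff codimension at least $s-N$. This codimension is sharp, and for $s=N$ existence may fail for every parameter. If the shock and the post-decision variable have compact ranges, existence for almost every parameter extends to rewards unbounded from above whose envelope is locally in $L^p$, for $p$ large enough. The proofs rest on a uniform version of Lusin's theorem, which we derive from Fourier decoupling.
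\end{abstract}

\section{Introduction}

The purpose of this paper is to show that, in a large class of controlled systems, optimal policies generically exist without any semicontinuity of the reward in the state. The reward may be unbounded on both sides, and there may be a single scalar shock for arbitrarily many state variables. We also determine how large the set of exceptions can be.

The following savings problem is a representative case. An agent with wealth $Y_t$ consumes $A_t\in[0,Y_t]$ and then receives a lognormal income:
\begin{equation}\label{savings}
Y_{t+1}=(1+\iota)(Y_t-A_t)+\exp(\theta_1+\theta_2\xi_{t+1}).
\end{equation}
The utility $U(Y_t,\xi_t,A_t)$ is discounted, bounded above and upper semicontinuous in consumption. Its dependence on wealth and on the income shock is merely Borel. We prove that a stationary optimal policy exists for all $(\theta_1,\theta_2)\in\RR\times(0,\infty)$ outside a set of Hausdorff dimension at most one.

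The classical existence theory has two branches, which go back to Sch\"al \cite{schal75}; see \cite{fkz12,fk21} for versions with noncompact action sets and \cite{jn11} for unbounded rewards. The first branch requires a weakly continuous kernel and a reward which is semicontinuous in the state. The second allows measurable rewards, but requires the kernel to be setwise continuous in the action. Neither applies to \eqref{savings}, where different actions give mutually singular laws to $(Y_{t+1},\xi_{t+1})$. Balder \cite{balder89,balder92} unified the two branches by asking for continuity only on closed sets whose complements have small probability, \emph{uniformly over all policies}. Dufour and Genadot \cite{dg} extended this approach to rewards unbounded from above. Their hypotheses are the conclusion of Lusin's theorem, made uniform over the policies. They can be checked when the transition laws have suitable densities, or when the discontinuities of the reward are located explicitly. This leaves open whether they hold for a general measurable reward when there are fewer shocks than state variables.

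We consider systems with state $(Y_t,\xi_t)$ and dynamics $Y_{t+1}=F(Z_t,\theta,\xi_{t+1})$. Here $F$ is smooth, $Z_t\in\RR^N$ is a function of the current state and action, $\theta\in\RR^D$ is a parameter, and $\xi_{t+1}$ has a bounded conditional density. The data satisfy standard conditions in the action, and the rewards have summable upper bounds (Assumption A below). We call $F$ \emph{$s$-free} if its Taylor polynomial of order $s$, along some curve in the space of shocks, depends submersively on $(z,\theta)$. Our results are the following.
\begin{enumerate}[(1)]
\item If $F$ is $s$-free with $s>N$, an optimal policy exists for all $\theta$ outside a set of dimension at most $D+N-s$. If the ranges of $Z_t$ and $\xi_t$ are compact, existence for almost every $\theta$ persists when the upper bounds are multiplied by a function of the state in $L^p_{loc}$, with $p$ large (Theorem \ref{main}). In that case the hypotheses of \cite{dg} hold for almost every $\theta$.
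\item The dimension $D+N-s$ is attained by polynomial systems for all $s\geq N\geq1$. In particular, for $s=N$, a single bounded reward may have no optimal policy for any $\theta$ (Proposition \ref{sharp}).
\item Suppose that $Y_t$ is scalar, that $F$ is analytic, and that its partial derivatives in $(z,\theta)$ are linearly independent functions of the shock. Then the exceptional set has dimension at most one, whatever $N$ is, and it may contain any given $C^1$ curve. Thus two parameters always give generic existence, and one parameter never guarantees it (Corollary \ref{scalar}).
\item If the current state plays the role of $\theta$, the same condition $s>N$ gives an optimal policy from almost every initial state, for one fixed system and every reward with summable upper bounds (Theorem \ref{fixed}).
\end{enumerate}

Fubini's theorem does not give these results, since the decision maker knows $\theta$ and chooses among a continuum of singular laws. The obstruction is a Besicovitch set, and the tool which excludes it is a maximal inequality for averages over curves. In the plane, such inequalities are due to Bourgain \cite{bourgain86} and Sogge \cite{sogge91} for one parameter, and to Chen, Guo and Yang \cite{cgy} and Zahl \cite{zahl} for an arbitrary number of parameters. Freeness is a vector-valued form of their cinematic curvature condition. We need a version valid in any codimension and for fractal measures on the parameter space, and we prove it in full from the decoupling theorem of Bourgain, Demeter and Guth \cite{bdg}. The use of decoupling at successive scales for such estimates comes from \cite{ps07,ggw,klo,cgy}. The idea that a generic singular average regularizes a given measurable function appears, in other settings, in \cite{falconer80,cg16}. To our knowledge, these methods have not been applied to the existence of optimal policies.

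\bigskip

Section \ref{sec-model} describes the model. The uniform Lusin theorem is established in Section \ref{sec-lusin}. Section \ref{sec-results} contains the assumptions and the existence theorems. Examples, including those which prove sharpness, are given in Section \ref{sec-examples}.

\section{Description of the control problem}\label{sec-model}

\subsection{Basic notations}

In a Euclidean space, the words \emph{null} and \emph{almost every} and the norms $\|\cdot\|_p$ refer to Lebesgue measure. A function is in $L^p_{loc}$ if its $p$-th power is integrable on bounded sets. Hausdorff dimension is denoted by $\dim$. The \emph{spectrum} of a function is the support of its Fourier transform. A Borel space is a Borel subset of a Polish space.

Let $K$ and $\AA$ be metric spaces. Following \cite{balder92}, a function $r:K\times\AA\to[-\infty,\infty)$ is \emph{strongly coercive} if, whenever $x_k\to x$ in $K$ and $\lambda=\limsup_k r(x_k,a_k)>-\infty$, a subsequence of $(a_k)$ converges to some $a$ with $r(x,a)\geq\lambda$. Such a function is upper semicontinuous.

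If a Borel subset of the product of two Borel spaces has compact sections, then the section is a Borel function with values in the hyperspace of compact sets, the projection is Borel, and there is a Borel selector \cite[Theorem 28.8]{kechris}. This has the following consequence.
\begin{itemize}
\item[(Sel)] Let $h(x,a)\in[-\infty,\infty)$ be Borel, with $\{a:h(x,a)\geq\lambda\}$ compact for all $x$ and all real $\lambda$. Then $\sup_a h(x,a)$ is Borel, and it is attained at $a=f(x)$ for some Borel map $f$.
\end{itemize}

\subsection{The control model}

Fix positive integers $n,m,N,D$. The model consists of the following elements.
\begin{enumerate}[(a)]
\item Borel sets $\Xi\subset\RR^m$ of shocks, $\ZZ\subset\RR^N$ of post-decision variables and $\Theta\subset\RR^D$ of parameters. The state space is $\XX=\RR^n\times\Xi$.
\item A Borel space $\AA$ of actions and a Borel map $b:\XX\times\AA\to\ZZ$.
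\item A Borel function $\rho:\XX\times\AA\times\Xi\to[0,\bar\rho]$, with $\bar\rho<\infty$, such that each $\rho(x,a,\cdot)$ is a probability density.
\item A map $F$ of class $C^\infty$ from an open neighbourhood of $\ZZ\times\Theta\times\Xi$ to $\RR^n$. For $\theta\in\Theta$, the transition kernel is given by
$$Q_\theta v(x,a)=\int_\Xi v\big(F(b(x,a),\theta,\xi),\xi\big)\,\rho(x,a,\xi)\,d\xi .$$
\item Borel rewards $r_t:\XX\times\AA\to[-\infty,\infty)$, $t\geq1$. Forbidden actions are given the reward $-\infty$.
\end{enumerate}
Each transition law is carried by an $m$-dimensional graph in $\RR^{n+m}$, and is therefore singular.

A policy $\pi$ is a sequence of Borel stochastic kernels on $\AA$ given the history. It is deterministic Markov if $A_t=f_t(X_t)$ for Borel maps $f_t$, and stationary if moreover $f_t$ does not depend on $t$. For given $\theta$, an initial state $x$ and a policy $\pi$ determine the law of the process $(X_t,A_t)_{t\geq1}$. The corresponding expectation is written $\mathbb{E}^\pi_x$.

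\paragraph{Statement of the control problem.} We maximize
$$\mathcal J(x,\pi)=\sum_{t\geq1}\mathbb{E}^\pi_x\big[r_t^+(X_t,A_t)\big]-\sum_{t\geq1}\mathbb{E}^\pi_x\big[r_t^-(X_t,A_t)\big].$$
The model is called \emph{solvable at $\theta$} if the first series is finite for all $x$ and $\pi$, and there is a deterministic Markov policy $\pi^*$ with $\mathcal J(x,\pi^*)=\sup_\pi\mathcal J(x,\pi)$ for every $x\in\XX$.

\section{A Lusin theorem which is uniform over the decisions}\label{sec-lusin}

We write $u=(z,\theta)$ and $d=N+D$.

\begin{definition}
Let $s\geq1$ be an integer. The map $F$ is \emph{$s$-free} at $(u_0,\xi_0)$ if there is a smooth curve $\chi$ in $\RR^m$, with $\chi(0)=\xi_0$, such that the derivative at $u_0$ of
$$u\mapsto\Big(\frac{\partial^k}{\partial\tau^k}F(u,\chi(\tau))\Big|_{\tau=0}\Big)_{0\leq k\leq s}\in\RR^{n(s+1)}$$
is surjective.
\end{definition}

Clearly $s$-freeness implies freeness of every lower order. We will use the decoupling theorem in the following form, where $\Gamma_j(\zeta)=(\zeta,\zeta^2,\dots,\zeta^j)$.

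\begin{theorem}[\cite{bdg}]\label{decoupling}
Let $j\geq1$, $j(j+1)\leq p<\infty$ and $\sigma>0$. There is a constant $C$ with the following property. Let $M$ be a power of two and, for $1\leq l\leq M$, let $h_l\in L^p(\RR^j)$ have its spectrum within distance $M^{-j}$ of $\Gamma_j([\frac{l-1}M,\frac lM])$. Then
$$\Big\|\frac1M\sum_l h_l\Big\|_p^p\leq C\,M^{\sigma-j(j+1)/2}\,\frac1M\sum_l\|h_l\|_p^p .$$
\end{theorem}

For $p=j(j+1)$, this follows by H\"older's inequality from \cite[Theorem 1.2 and Lemma 3.6]{glyz}, where the spectra lie in parallelepipeds containing the above neighbourhoods. Larger $p$ are obtained by the usual interpolation with the trivial bound for $p=\infty$, using smooth Fourier multipliers adapted to these parallelepipeds.

In the next lemma, $B(r)$ is the ball of radius $r$ about a fixed point of $\RR^d$.

\begin{lemma}\label{smoothing}
Let $\gamma:B(3r_0)\times[0,1]\to\RR^n$ be smooth, with bounded derivatives up to order $s+2$. Suppose that there are a linear map $\Lambda:\RR^d\to\RR^{d-n(s+1)}$ and an invertible matrix $L$ such that
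$$\Psi_\tau(u)=\Big(\gamma(u,\tau),\partial_\tau\gamma(u,\tau),\dots,\tfrac1{s!}\partial^s_\tau\gamma(u,\tau),\Lambda u\Big)$$
satisfies $\|L^{-1}\partial_u\Psi_\tau(u)-\mathrm{Id}\|\leq1/2$ everywhere. Let $0<\epsilon<1$ and $R\geq1$. Let $g$ be bounded and continuous on $\RR^n\times[0,1]$, each $g(\cdot,\tau)$ being a Schwartz function with spectrum in $\{R/2\leq|\eta|\leq2R\}$. Then, for all finite $p\geq p_0(n,s,\epsilon)$,
$$\int_{B(r_0)}\Big|\int_0^1g(\gamma(u,\tau),\tau)\,d\tau\Big|^p du\leq C R^{\epsilon-s}\|g\|_p^p .$$
The constant does not depend on $R$ or $g$. It depends on $\gamma$ only through $r_0$, $L$ and the bounds on the derivatives.
\end{lemma}

\begin{proof}
Put
$$\sigma=\frac{\epsilon}{2+s+s(s+1)/2}\leq\frac14,\qquad p_0=\max\Big\{s(s+1),\frac{2(n+s+1)}\sigma\Big\},\qquad H=R^{\sigma/2}.$$
Let $M$ be a large power of two, to be chosen independently of $R$ and $g$. Constants written $C$ do not depend on $M$, while constants written $C_M$ may. For an interval $I\subset[0,1]$, set
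$$T_I(u)=\frac1{|I|}\int_Ig(\gamma(u,\tau),\tau)\,d\tau,\qquad E_I=\frac1{|I|}\int_I\|g(\cdot,\tau)\|_\infty^p\,d\tau .$$
Bernstein's inequalities give
\begin{equation}\label{bernstein}
\|\nabla g(\cdot,\tau)\|_\infty\leq CR\|g(\cdot,\tau)\|_\infty,\qquad E_{[0,1]}\leq CR^n\|g\|_p^p .
\end{equation}
The maps $\Psi_\tau$ are uniformly bi-Lipschitz diffeomorphisms onto their images. By Jensen's inequality and a change of variables,
\begin{equation}\label{trivial}
\int_{B(2r_0)}|T_I|^p\leq\frac C{|I|}\int_I\|g(\cdot,\tau)\|_p^p\,d\tau .
\end{equation}
This settles the case of bounded $R$, so we may take $R$ large in terms of $M$.

\smallskip\noindent\emph{Step 1: localization of the spectrum.} Take a smooth partition of unity on the annulus $\{1/2\leq|\eta|\leq2\}$ and dilate it by $R$. It splits $g$ into at most $C_M$ pieces, each of norm at most $C_M\|g\|_p$. We may therefore assume that, for some index $i$ and some real $\lambda$ with $|\lambda|\geq R/(2\sqrt n)$,
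\begin{equation}\label{narrow}
|\eta_i/\lambda-1|\leq M^{-s}/(2s)\quad\text{on the spectrum of every }g(\cdot,\tau).
\end{equation}

\smallskip\noindent\emph{Step 2: passing from one scale to the next.} Let $I=[\tau_0,\tau_0+\ell]$ and $1\leq j\leq s$ satisfy
\begin{equation}\label{range}
\ell\leq R^{-\sigma},\qquad \ell^j\geq R^{\sigma-1}.
\end{equation}
Divide $I$ into $M$ equal consecutive intervals $I_1,\dots,I_M$. We claim that, with $\delta=C/H$ and whenever $r+2\delta\leq2r_0$,
\begin{equation}\label{step}
\int_{B(r)}|T_I|^p\leq CM^{\sigma-j(j+1)/2}\,\frac1M\sum_l\int_{B(r+2\delta)}|T_{I_l}|^p+C_MH^{-p}E_I .
\end{equation}

Let $u\in B(2r_0)$ and $x\in\RR^j$ with $|x|\leq H$. For $1\leq k\leq j$, add $x_k\lambda^{-1}\ell^{-k}$ to the coordinate $\frac1{k!}\partial_\tau^k\gamma_i$ of $\Psi_{\tau_0}(u)$, and leave the other coordinates unchanged. Denote by $u\oplus x$ the preimage of the resulting point under $\Psi_{\tau_0}$. By \eqref{range}, it is well defined for large $R$, and
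$$|u\oplus x-u|\leq CHR^{-1}\ell^{-j}\leq\delta .$$
On $I$, the remainder in the Taylor expansion of order $s$ of $\gamma(u,\cdot)$ at $\tau_0$ is $C\ell^{s+1}$-Lipschitz in $u$. Moreover $\ell^{s+1}HR^{-1}\ell^{-j}\leq(RH)^{-1}$. Hence, for $\tau=\tau_0+\ell\zeta\in I$,
\begin{equation}\label{linear}
\gamma(u\oplus x,\tau)=\gamma(u,\tau)+\lambda^{-1}\big(x\cdot\Gamma_j(\zeta)\big)e_i+O\big((RH)^{-1}\big),
\end{equation}
where $e_i$ is the $i$-th basis vector. For fixed $u$, define on all of $\RR^j$
$$h_l(x)=\frac1{|I_l|}\int_{I_l}g\Big(\gamma(u,\tau)+\lambda^{-1}\big(x\cdot\Gamma_j(\zeta)\big)e_i,\tau\Big)d\tau .$$
Then $|h_l|^p\leq E_{I_l}$. By \eqref{bernstein} and \eqref{linear},
$$|T_{I_l}(u\oplus x)-h_l(x)|^p\leq CH^{-p}E_{I_l}\qquad\text{for }|x|\leq H.$$

Fix a Schwartz function $\varphi$ on $\RR^j$ with $\|\varphi\|_p=1$ and with spectrum in the ball of radius $M^{-s}/2$ about the origin. We have $\int_{|x|>H}|\varphi|^p\leq C_MH^{-p}$, which is at most $1/2$ for large $R$. The spectrum of $h_l$ consists of points $(\eta_i/\lambda)\Gamma_j(\zeta)$, with $\eta_i$ as in \eqref{narrow} and $\zeta\in[\frac{l-1}M,\frac lM]$. Theorem \ref{decoupling} therefore applies to the functions $\varphi h_l$. Since $T_I$ and $E_I$ are the averages of the $T_{I_l}$ and of the $E_{I_l}$, we obtain
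\begin{multline*}
\int_{|x|\leq H}|\varphi(x)|^p|T_I(u\oplus x)|^pdx\\
\leq CM^{\sigma-j(j+1)/2}\frac1M\sum_l\int_{|x|\leq H}|\varphi(x)|^p|T_{I_l}(u\oplus x)|^pdx+C_MH^{-p}E_I .
\end{multline*}
Now integrate over $u\in B(r+\delta)$. For fixed $x$, the map $u\mapsto u\oplus x$ is injective, its Jacobian is bounded above and below, and its inverse is $u\mapsto u\oplus(-x)$. The image of $B(r+\delta)$ thus contains $B(r)$ and is contained in $B(r+2\delta)$. This proves \eqref{step}.

\smallskip\noindent\emph{Step 3: iteration.} Choose $M$ so that the first constant $C$ in \eqref{step} is at most $M^\sigma$ for all $j\leq s$, and put $k_*=\log_MR$. For each integer $k\in[\sigma k_*,(1-\sigma)k_*]$, let $j_k$ be the largest $j\leq s$ with $jk\leq(1-\sigma)k_*$. Then $\ell=M^{-k}$ and $j=j_k$ satisfy \eqref{range}. Let $S_k(r)$ be the average of $\int_{B(r)}|T_I|^p$ over the partition of $[0,1]$ into intervals $I$ of length $M^{-k}$. By \eqref{step} and \eqref{bernstein},
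$$S_k(r)\leq M^{2\sigma-j_k(j_k+1)/2}\,S_{k+1}(r+2\delta)+C_MR^{-s-1}\|g\|_p^p .$$
Apply this for all these $k$ in succession, starting from $r=r_0$. There are at most $k_*$ steps, so the radius stays below $2r_0$ for large $R$. Each factor is at most one, so the errors add up to at most $C_MR^{-s}\|g\|_p^p$. Furthermore,
$$\sum_k\frac{j_k(j_k+1)}2=\sum_{j=1}^sj\,\#\{k:j_k\geq j\}\geq\sum_{j=1}^sj\Big(\frac{(1-\sigma)k_*}j-\sigma k_*-1\Big).$$
By the choice of $\sigma$, the product of the factors is at most $C_MR^{\epsilon-s}$. The integral to be estimated is bounded by the first $S_k$, by Jensen's inequality. The last $S_k$ is at most $C\|g\|_p^p$, by \eqref{trivial}. The lemma follows.
\end{proof}

\begin{proposition}\label{maximal}
Every point at which $F$ is $s$-free has an open neighbourhood $\ZZ'\times\Theta'\times\Xi'$, relatively compact in the domain of $F$, with the following property. Set
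$$\mathcal Mf(\theta)=\sup_{z\in\ZZ'}\int_{\Xi'}f(F(z,\theta,\xi),\xi)\,d\xi .$$
Let $0\leq\kappa<s$, and let $\mu$ be a Borel measure on $\RR^D$ giving mass $O(r^{d-\kappa})$ to balls of radius $r\leq1$. Then, for all finite $p\geq p_1(n,s,\kappa)$, there is a constant $C$ such that
$$\int_{\Theta'}(\mathcal Mf)^p\,d\mu\leq C\|f\|_p^p$$
for every lower semicontinuous $f:\RR^{n+m}\to[0,\infty]$.
\end{proposition}

\begin{proof}
The function $\mathcal Mf$ is lower semicontinuous. By monotone convergence, we may take $f$ continuous with compact support.

Let $\chi$ be the curve in the definition of freeness. Since $s\geq1$, we have $\chi'(0)\neq0$. For small $\tau_*>0$, use the local coordinates
$$\xi=\chi(\tau_*(2\tau-1))+\omega,\qquad \tau\in[0,1],\quad\omega\perp\chi'(0),\quad|\omega|\leq\tau_* .$$
Complete the surjective derivative in the definition to an invertible matrix by means of a linear map $\Lambda$. If $\tau_*$ and $r_0$ are small, the maps $\gamma(u,\tau)=F(u,\xi)$ satisfy the hypotheses of Lemma \ref{smoothing}, uniformly in $\omega$. Indeed, the rescaling of $\tau$ multiplies the rows of $\partial_u\Psi_\tau$ and of $L$ by the same constants. Take $\Xi'$ inside this chart and $\ZZ'\times\Theta'\subset B(r_0/2)$. By H\"older's inequality in $\omega$, it suffices to prove the estimate for fixed $\omega$, that is, for the operator $Tf(u)=\int_0^1f(\gamma(u,\tau),\tau)\,d\tau$.

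Write $f=g_0+\sum_Rg_R$, with $R=1,2,4,\dots$, for the Littlewood--Paley decomposition in the variable of $\RR^n$. The series converges uniformly, $\|g_R\|_p\leq C\|f\|_p$, and $|Tg_0|\leq C\|f\|_p$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)\kappa+\epsilon<s$, and put $\delta=\frac12r_0R^{-1-\epsilon}$. By \eqref{bernstein},
$$|Tg_R(u)-Tg_R(u')|^p\leq CR^{n-\epsilon p}\|f\|_p^p\qquad\text{if }|u-u'|\leq\delta .$$
Averaging over $u'=(z',\theta')$ gives
$$\sup_{z\in\ZZ'}|Tg_R(z,\theta)|^p\leq C\delta^{-d}\int_{B(r_0)}\1_{\{|\theta'-\theta|\leq\delta\}}|Tg_R(u')|^pdu'+CR^{n-\epsilon p}\|f\|_p^p .$$
By Lemma \ref{smoothing}, the $\mu$-integral of the right-hand side over $\Theta'$ is at most
$$C\big(R^{(1+\epsilon)\kappa+\epsilon-s}+R^{n-\epsilon p}\big)\|f\|_p^p .$$
Both exponents are negative if $p\geq\max\{p_0(n,s,\epsilon),(n+1)/\epsilon\}$. It remains to take $p$-th roots and to sum over $R$.
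\end{proof}

Set $p(n,N)=p_1(n,N+1,N)$. Given an integer $s>N$ and a Borel function $w:\XX\to[1,\infty)$, we consider three cases.
\begin{itemize}
\item[(F1)] For every $u\in\ZZ\times\Theta$, $F$ is $s$-free at $(u,\xi)$ for almost every $\xi\in\Xi$, and $w$ is bounded.
\item[(F2)] $\ZZ$ and $\Xi$ are compact, $F$ is $s$-free at every point of $\ZZ\times\Theta\times\Xi$, and $w\in L^q_{loc}$ for all $q<\infty$.
\item[(F3)] $\ZZ$, $\Xi$ and $F$ are as in (F2), and $w\in L^{p(n,N)}_{loc}$.
\end{itemize}

\begin{theorem}\label{lusin}
Suppose that $s>N$ and that one of (F1)--(F3) holds. Let $\Phi$ be a Borel map from $\XX$ to a Polish space, and let $\XX_0\subset\XX$ be Borel with $\XX\setminus\XX_0$ null. Then there are compact sets $K_j\subset\XX_0$ and a Borel set $\EE\subset\Theta$ with the following properties.
\begin{enumerate}[(i)]
\item The restrictions of $\Phi$ and $w$ to each $K_j$ are continuous.
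\item $\EE$ is null. In cases (F1) and (F2), $\dim\EE\leq D+N-s$.
\item For every $\theta\in\Theta\setminus\EE$, every compact $\ZZ_0\subset\ZZ$ and every bounded Borel $\Xi_0\subset\Xi$,
\begin{equation}\label{uniform}
\lim_{j\to\infty}\ \sup_{z\in\ZZ_0}\int_{\Xi_0}\big(w\1_{\XX\setminus K_j}\big)\big(F(z,\theta,\xi),\xi\big)\,d\xi=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In case (F3) we may take $s=N+1$. Let $B_j$ be the ball of radius $j$ about the origin of $\RR^{n+m}$. By Lusin's theorem there is a compact set $K_j\subset\XX_0\cap B_j$ which satisfies (i) and
$$\|w\1_{(\XX\cap B_j)\setminus K_j}\|_q<2^{-j}.$$
Here $q=p(n,N)$ in case (F3), and $q=1,\dots,j$ in the other cases. By the Vitali--Carath\'eodory theorem, the function $w\1_{(\XX\cap B_j)\setminus K_j}$ has a lower semicontinuous majorant $f_j$ obeying the same bounds.

Cover the set of points where $F$ is $s$-free by countably many boxes $\ZZ'\times\Theta'\times\Xi'$ given by Proposition \ref{maximal}. For each box, let $\EE'$ be the Borel set of those $\theta\in\Theta'$ for which $\mathcal Mf_j(\theta)$ does not tend to zero.

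In case (F3), apply the proposition with $\kappa=N$ and Lebesgue measure. It gives $\sum_j\int(\mathcal Mf_j)^{p(n,N)}d\theta<\infty$, so $\EE'$ is null. In the other cases, suppose that $\dim\EE'>d-s$. By Frostman's lemma \cite[Theorem 8.8]{mattila}, $\EE'$ carries a nonzero measure $\mu$ as in the proposition, for some $\kappa<s$. For a large integer $q$ we then have $\sum_{j\geq q}\int(\mathcal Mf_j)^qd\mu<\infty$. Hence $\mu(\EE')=0$, a contradiction. The set $\EE$ of points of $\Theta$ belonging to some $\EE'$ therefore satisfies (ii).

Fix $\theta\in\Theta\setminus\EE$, $z_0\in\ZZ_0$ and $\epsilon>0$, and consider the boxes with $(z_0,\theta)\in\ZZ'\times\Theta'$. In cases (F2) and (F3), finitely many of their sets $\Xi'$ cover $\Xi$. In case (F1), finitely many of them cover $\Xi_0$ up to a set of measure $\epsilon$. For large $j$, the ball $B_j$ contains the images of these finitely many boxes under $(u,\xi)\mapsto(F(u,\xi),\xi)$. If $z$ lies in all the corresponding sets $\ZZ'$, the integral in \eqref{uniform} is then bounded by the finite sum of the numbers $\mathcal Mf_j(\theta)$, plus $\epsilon\sup w$ in case (F1). This sum tends to zero. Since finitely many such neighbourhoods of points $z_0$ cover $\ZZ_0$, and $\epsilon$ is arbitrary, (iii) follows.
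\end{proof}

\section{Existence results under general conditions}\label{sec-results}

We first state and discuss the assumptions. The existence theorems will follow from two preparatory propositions.

\bigskip\noindent\textbf{Assumption A.}
\begin{itemize}
\item[(A.1)] For every $x\in\XX$, the maps $a\mapsto b(x,a)$ and $a\mapsto\rho(x,a,\cdot)\in L^1(\Xi)$ are continuous.
\item[(A.2)] For every $t\geq1$, $x\in\XX$ and $\lambda\in\RR$, the set $S_{t,\lambda}(x)=\{a:r_t(x,a)\geq\lambda\}$ is compact.
\item[(A.3)] There are a Borel function $w:\XX\to[1,\infty)$ and constants $c_t\geq0$ with $\sum_tc_t<\infty$ such that $r_t(x,a)\leq c_tw(x)$ for all $t,x,a$.
\end{itemize}

\noindent\textbf{Assumption B.} For some integer $s>N$, one of (F1), (F2), (F3) holds with the function $w$ of (A.3).

\begin{remark}\rm
\begin{enumerate}[(a)]
\item The functions $b$, $\rho$ and $r_t$ are only Borel in the state. The action space need not be compact, and no lower bound is imposed on the rewards. Condition (A.3) covers discounted and finite horizon problems.
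\item Any smooth system $F_0(z,\xi)$ belongs to a family which is $s$-free at every point, namely $F_0(z,\xi)+\sum_{k=0}^s\theta_k\xi_1^k$ with $\theta_k\in\RR^n$, where $\xi_1$ is the first coordinate of the shock. The parameters already present in a model may also suffice, as in \eqref{savings}.
\end{enumerate}
\end{remark}

Let $\mathcal D$ be the set of probability densities on $\Xi$ bounded by $\bar\rho$, with the $L^1$ metric. Put $e(x,a)=(b(x,a),\rho(x,a,\cdot))\in\ZZ\times\mathcal D$. The first proposition is a form of the Scorza-Dragoni theorem.

\begin{proposition}\label{coding}
Under Assumption A, there is a Borel map $\Phi$ from $\XX$ to a Polish space with the following property. If the restriction of $\Phi$ to $K\subset\XX$ is continuous, then $e$ is continuous on $K\times\AA$ and every $r_t$ is strongly coercive on $K\times\AA$.
\end{proposition}

\begin{proof}
Let $(O_l)$ be a countable base of nonempty open subsets of $\AA$. Let $(e^{i})$ be dense in $\ZZ\times\mathcal D$, and let $\mathrm{dist}$ be a compatible metric on this space, bounded by one. The coordinates of $\Phi$ are the functions
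$$\phi_{l,i}(x)=\sup_{a\in O_l}\mathrm{dist}(e(x,a),e^{i})$$
and the maps $S_{t,\lambda}$, for rational $\lambda$. The latter take values in the hyperspace of compact subsets of a Polish space containing $\AA$, the empty set being an isolated point. They are Borel by the result recalled in Section \ref{sec-model}. The functions $\phi_{l,i}$ are Borel because, by (A.1), the supremum may be taken over a countable set.

Let $x_k\to x$ in $K$ and $a_k\to a$. Given $\epsilon>0$, (A.1) provides $l$ and $i$ with $a\in O_l$ and $\phi_{l,i}(x)<\epsilon$. For large $k$ we have $a_k\in O_l$ and $\phi_{l,i}(x_k)<\epsilon$. Hence $\mathrm{dist}(e(x_k,a_k),e(x,a))<2\epsilon$.

Next, let $x_k\to x$ in $K$ and suppose, after extraction, that $r_t(x_k,a_k)\to\lambda_0>-\infty$. For rational $\lambda<\lambda_0$ and large $k$ we have $a_k\in S_{t,\lambda}(x_k)$. The distance from $a_k$ to the compact set $S_{t,\lambda}(x)$ therefore tends to zero. So a subsequence converges, and its limit $a$ belongs to $S_{t,\lambda}(x)$ for all such $\lambda$. Thus $r_t(x,a)\geq\lambda_0$.
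\end{proof}

We will use the portmanteau theorem of Dufour and Genadot \cite[Theorem 3.2]{dg}, which reads as follows. Let $\mu_k\to\mu$ weakly on a metric space, and let $v<\infty$ be Borel with $\int v^+d\mu<\infty$. Suppose that for each $\epsilon>0$ there is a closed set $K$ on which $v$ is upper semicontinuous and bounded above, and such that $\sup_k\int_{K^c}(v^+\vee1)\,d\mu_k<\epsilon$. Then $\limsup_k\int v\,d\mu_k\leq\int v\,d\mu$.

Given sets $K_j$ as in Theorem \ref{lusin}, let $\mathcal U$ be the class of Borel functions $v:\XX\to[-\infty,\infty)$ which are bounded above by a multiple of $w$ and whose restriction to each $K_j$ is upper semicontinuous.

\begin{proposition}\label{usc}
In the setting of Theorem \ref{lusin}, let $\theta\in\Theta\setminus\EE$ and $v\in\mathcal U$. Then the function
$$(z,\varrho)\mapsto\int_\Xi v(F(z,\theta,\xi),\xi)\,\varrho(\xi)\,d\xi$$
is bounded above and upper semicontinuous on $\ZZ\times\mathcal D$.
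\end{proposition}

\begin{proof}
Boundedness is clear in case (F1). In the other cases it follows from \eqref{uniform} with $\ZZ_0=\ZZ$ and $\Xi_0=\Xi$, since $w$ is bounded on each $K_j$.

Let $(z_k,\varrho_k)\to(z,\varrho)$, and let $\mu_k$ be the image of $\varrho_k(\xi)d\xi$ under $\xi\mapsto(F(z_k,\theta,\xi),\xi)$. These measures converge weakly to the measure $\mu$ associated with $(z,\varrho)$. Apply \eqref{uniform} with $\ZZ_0=\{z,z_1,z_2,\dots\}$. As $\varrho_k\leq\bar\rho$, we get
$$\lim_j\sup_k\int_{\XX\setminus K_j}w\,d\mu_k=0 .$$
In case (F1) we have also used that $w$ is bounded and that the densities $\varrho_k$, being convergent in $L^1$, have uniformly small mass outside a large bounded set. The portmanteau theorem gives the result.
\end{proof}

The main result of the paper is the following.

\begin{theorem}\label{main}
Suppose that Assumptions A and B hold. Then there is a Lebesgue null Borel set $\EE\subset\Theta$ such that the model is solvable at every $\theta\in\Theta\setminus\EE$. In cases (F1) and (F2),
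$$\dim\EE\leq D+N-s .$$
If $r_t=\beta^{t-1}r_1$ with $0<\beta<1$, the optimal policy can be taken stationary.
\end{theorem}

\begin{proof}
Apply Theorem \ref{lusin} with $\XX_0=\XX$ and the map $\Phi$ of Proposition \ref{coding}. The sets $K_j$, and hence the class $\mathcal U$, do not depend on $\theta$. This is essential, because the value functions do depend on $\theta$. Fix $\theta\in\Theta\setminus\EE$, write $Q=Q_\theta$, and set
$$\mathcal B_tv(x)=\sup_{a\in\AA}\big[r_t(x,a)+Qv(x,a)\big].$$

We first show that $\mathcal B_t$ maps $\mathcal U$ into itself. Let $v\in\mathcal U$. By (A.1) and Propositions \ref{coding} and \ref{usc}, the Borel function $Qv$ is bounded above, upper semicontinuous in $a$ for every $x\in\XX$, and upper semicontinuous on each $K_j\times\AA$. By (A.2), (Sel) applies to $h=r_t+Qv$. Thus $\mathcal B_tv$ is Borel, and it is bounded above by a multiple of $w$. Suppose that $x_k\to x$ in $K_j$ and $\mathcal B_tv(x_k)\to\lambda>-\infty$, and let $a_k$ maximize $h(x_k,\cdot)$. Then $\liminf_kr_t(x_k,a_k)>-\infty$. By strong coercivity, a subsequence of $(a_k)$ converges to some $a$. Upper semicontinuity of $h$ on $K_j\times\AA$ gives $\mathcal B_tv(x)\geq h(x,a)\geq\lambda$. Hence $\mathcal B_tv\in\mathcal U$.

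The rest is a standard dynamic programming argument. Since $w\in\mathcal U$, the number $\bar w=\sup Qw$ is finite. Put $W_t=c_tw+\bar w\sum_{k>t}c_k$, so that $\mathcal B_tW_{t+1}\leq W_t$. The functions
$$V_t^T=\mathcal B_t\cdots\mathcal B_TW_{T+1},\qquad T\geq t,$$
belong to $\mathcal U$ and decrease, as $T\to\infty$, to some $V_t\in\mathcal U$ with $V_t\leq W_t$. For fixed $x$, the functions $r_t(x,\cdot)+QV^T_{t+1}(x,\cdot)$ have compact upper level sets and decrease to $r_t(x,\cdot)+QV_{t+1}(x,\cdot)$. A decreasing sequence of nonempty compact sets has a nonempty intersection, so the maxima converge. Therefore $V_t=\mathcal B_tV_{t+1}$. By (Sel), this supremum is attained by a Borel map $f_t$. Let $\pi^*=(f_t)_{t\geq1}$.

For any policy $\pi$ we have $\sum_t\mathbb{E}^\pi_x[r_t^+(X_t,A_t)]\leq W_1(x)<\infty$, and
$$\mathcal J(x,\pi)\leq\mathbb{E}^\pi_x\Big[\sum_{t\leq T}r_t(X_t,A_t)+W_{T+1}(X_{T+1})\Big]\leq V^T_1(x).$$
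Hence $\mathcal J(x,\pi)\leq V_1(x)$. On the other hand,
$$V_1(x)=\mathbb{E}^{\pi^*}_x\Big[\sum_{t\leq T}r_t(X_t,A_t)+V_{T+1}(X_{T+1})\Big]\leq\mathbb{E}^{\pi^*}_x\Big[\sum_{t\leq T}r_t(X_t,A_t)\Big]+\bar w\sum_{t>T}c_t .$$
Letting $T\to\infty$ shows that $\pi^*$ is optimal.

In the same way, $V_t$ is the value of the problem started at time $t$. In the discounted case it follows that $V_t=\beta^{t-1}V_1$, and we may take $f_t=f_1$ for all $t$.
\end{proof}

\begin{remark}\rm
In cases (F2) and (F3), for $\theta\notin\EE$ and $t\geq2$, equation \eqref{uniform} gives
$$\lim_j\ \sup_{x,\pi}\ \mathbb{E}^\pi_x\big[w(X_t)\1_{\XX\setminus K_j}(X_t)\big]=0 .$$
For an initial distribution $\nu$ with $\int w\,d\nu<\infty$, the ordinary Lusin theorem provides analogous sets at time $t=1$. Together with Proposition \ref{coding} and (A.3), this yields the uniform continuity, coercivity and tail conditions of \cite[Section 4]{dg}. Those conditions therefore hold for almost every $\theta$.
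\end{remark}

We now consider a system without parameter, in which $F$ depends smoothly on the current state.

\begin{theorem}\label{fixed}
Let $D=n+m$ and $\Theta=\XX$, and consider the model with kernel $Q(\cdot|x,a)=Q_x(\cdot|x,a)$. Suppose that Assumption A and (F1) hold, with $s>N$. Then there is a deterministic Markov policy which is optimal from every initial state outside a Borel set of dimension at most $n+m+N-s$.
\end{theorem}

\begin{proof}
We may assume that $w=1$. Call a Borel subset of $\XX$ small if its dimension is at most $n+m+N-s$. Small sets are null, and countable unions of small sets are small.

Let $v$ be Borel and bounded above. Apply Theorem \ref{lusin} with $\Phi=v$, and then Proposition \ref{usc}. We obtain a small set $\EE(v)$ such that $Qv(x,\cdot)$ is upper semicontinuous for $x\notin\EE(v)$. Define $\mathcal B_tv$ as before outside $\EE(v)$, and as $-\infty$ on $\EE(v)$. By (Sel), this function is again Borel and bounded above. Define $V^T_t$ as before and set $V_t=\inf_TV^T_t$. Let $\EE_0$ be the union of all the sets $\EE(W_t)$, $\EE(V^T_t)$ and $\EE(V_t)$.

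Given a small set $\EE_k$, Theorem \ref{lusin} with $\XX_0=\XX\setminus\EE_k$ provides a small set $\EE_{k+1}$ such that $Q(\EE_k|x,a)=0$ for all $x\notin\EE_{k+1}$ and all $a$. The set $\EE=\bigcup_k\EE_k$ is small, and $Q(\EE|x,a)=0$ for all $x\notin\EE$ and all $a$. On the invariant set $\XX\setminus\EE$, the functions $QW_t$, $QV^T_t$ and $QV_t$ are bounded above and upper semicontinuous in $a$. This is all that the dynamic programming argument in the proof of Theorem \ref{main} requires. The resulting policy is extended to $\EE$ by a constant action.
\end{proof}

\section{Examples}\label{sec-examples}

We first apply the theorems to two economic models. We then show that the bound of Theorem \ref{main} cannot be improved, and we settle the case of identified analytic models with $n=1$.

\subsection{A savings model and a hedging model}

The model \eqref{savings} is a variant of the consumption problem treated in \cite{jn11} and \cite[Section 5.2]{dg}. Let $\iota>0$. Take $n=m=N=1$, $\ZZ=\Xi=\RR$, $\Theta=\RR\times(0,\infty)$, $\AA=[0,\infty)$ and $b((y,\xi),a)=y-a$. The shocks may be, for instance, a Gaussian autoregression. Let $r_t=\beta^{t-1}U(y,\xi,a)$ for $a\leq y$ and $r_t=-\infty$ otherwise, where $U$ is Borel, bounded above and upper semicontinuous in $a$. Then Assumption A holds with $w=1$.

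Write $G(\xi)=\exp(\theta_1+\theta_2\xi)$. The partial derivatives of $F=(1+\iota)z+G(\xi)$ in $(z,\theta_1,\theta_2)$ are $1+\iota$, $G$ and $\xi G$. Their Wronskian equals $(1+\iota)\theta_2^2G^2\neq0$, so $F$ is $2$-free everywhere. By Theorem \ref{main}, a stationary optimal policy exists outside a set of parameters of dimension at most one.

Suppose instead that $\Xi$ is a compact interval and that savings may not exceed a level $\bar z$. Truncating $b$, we may take $\ZZ=[0,\bar z]$. Case (F3) then gives a stationary optimal policy for almost every $\theta$ as soon as $U\leq w$ for the feasible actions, with $w\in L^{p(1,1)}_{loc}$. Such a utility may be unbounded on both sides on every open set of states.

To illustrate Theorem \ref{fixed}, let $\xi_t$ be a price with a bounded transition density. Let $Y_t$ be the wealth of an agent holding $A_t\in[1,2]$ units of a variance swap with strike $k$:
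$$Y_{t+1}=Y_t+A_t\big((\xi_{t+1}-\xi_t)^2-k\big).$$
The derivatives in $(A_t,Y_t,\xi_t)$ span the quadratic polynomials in $\xi_{t+1}$, so the system is $2$-free. For every reward satisfying (A.2) and (A.3) with bounded $w$, an optimal policy exists from all initial states outside a subset of the plane of dimension at most one.

\subsection{Models without optimal policies}

In this subsection $\ZZ$ is a closed ball. Given a Borel function $f:\XX\to[0,1)$, the \emph{one-step model with reward $f$} has $\AA=\ZZ$, $b(x,a)=a$, a fixed bounded density $\rho(\xi)$, $r_2(x,a)=f(x)$, and $r_t=0$ for $t\neq2$. It satisfies Assumption A with $w=1$.

\begin{lemma}\label{nonexistence}
Let $n=1$, and suppose that
\begin{equation}\label{effective}
\text{for every }u\in\ZZ\times\Theta,\quad\partial_{z_1}F(u,\xi)\neq0\ \text{ for almost every }\xi\in\Xi .
\end{equation}
Let $\Theta_0\subset\Theta$, and let $E\subset\RR^{1+m}$ be null. Suppose that for each $\theta\in\Theta_0$ there is $z_\theta\in\ZZ$ such that $(F(z_\theta,\theta,\xi),\xi)\in E$ for almost every $\xi\in\Xi$. Then there is a one-step model which has no optimal policy for any $\theta\in\Theta_0$ and any initial state.
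\end{lemma}

\begin{proof}
Choose decreasing open sets $O_j\supset E$ whose intersection $O_\infty$ is null. Put
$$f=\1_{\XX\setminus O_\infty}\sum_{j\geq1}2^{-j}\1_{O_j}.$$
Then $f<1$ everywhere, so every policy earns less than $1$.

Fix $\theta\in\Theta_0$. By \eqref{effective}, the map $(z,\xi)\mapsto(F(z,\theta,\xi),\xi)$ is a submersion almost everywhere on $\ZZ\times\Xi$, so the preimage of $O_\infty$ is null. By Fubini's theorem there are $z_k\to z_\theta$ in $\ZZ$ such that $(F(z_k,\theta,\xi),\xi)\notin O_\infty$ for almost every $\xi$. Since each $O_j$ is open, $f(F(z_k,\theta,\xi),\xi)\to1$ for almost every $\xi$. The value of the problem is therefore $1$.
\end{proof}

The null sets $E$ come from the following form of Besicovitch's construction, due to Sawyer \cite{sawyer} and, for nonlinear families, to Wisewell \cite{wisewell}. A proof is given in the Appendix.

\begin{lemma}\label{sawyer}
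There is a bounded Borel function $\psi:(0,1)\to\RR$ such that, for every real function $h$ of class $C^1$ on an open neighbourhood of $\{(\psi(\tau),\tau):0<\tau<1\}$, the set
$$\{h(\psi(\tau),\tau):0<\tau<1,\ \partial_1h(\psi(\tau),\tau)\neq0\}$$
is null.
\end{lemma}

\begin{proposition}\label{sharp}
Let $n\geq1$ and $s\geq N\geq1$. Take $\Xi=[0,1]$, let $\ZZ$ be the closed unit ball of $\RR^N$, and let $\Theta=(\RR^n)^{s+1}$, so that $D=n(s+1)$. The map
$$F(z,\theta,\xi)=\sum_{k=0}^s\theta_k\xi^k+\Big(\sum_{k=1}^Nz_k\xi^{k-1}\Big)e_1$$
is $s$-free at every point. There is a one-step model which has no optimal policy for any $\theta$ in a linear subspace of dimension $D+N-s$.
\end{proposition}

\begin{proof}
Freeness is clear. By using a reward which depends only on $(y_1,\xi)$, we reduce to $n=1$. Let $\Theta_0=\{\theta:\theta_k=0\text{ for }k>N\}$, which has codimension $s-N$. Let $E$ be the set of points
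$$\big(\psi(\tau)+\cot(\pi\tau)\,\xi^N+q(\xi),\ \xi\big),$$
where $0<\tau<1$, $\xi\in[0,1]$, and $q$ is a polynomial of degree less than $N$ with rational coefficients. This set is a Borel image of a Borel set, hence Lebesgue measurable. Its sections for fixed $\xi$ are null by Lemma \ref{sawyer}, so it is null.

Given $\theta\in\Theta_0$, choose $\tau$ with $\cot(\pi\tau)=\theta_N$. Then choose $q$ so that the coefficients of $\psi(\tau)+q(\xi)-\sum_{k<N}\theta_k\xi^k$ form a vector $z_\theta\in\ZZ$. Lemma \ref{nonexistence} applies.
\end{proof}

\begin{remark}\rm
\begin{enumerate}[(a)]
\item The same set $E$, with $N=1$, applies to the $1$-free system $Y_{t+1}=A_t+Y_t\xi_{t+1}$, $A_t\in[-1,1]$. It gives a bounded reward with no optimal policy from any initial state. So the condition $s>N$ cannot be weakened to $s\geq N$ in Theorem \ref{fixed} either.
\item The exponent $p(n,N)$ given by our proof is large, and we do not determine the best one. It must however grow with $N$. In Proposition \ref{sharp} take $n=1$, $s=N+1$ and $|\theta|\leq1$. The choice $z=-(\theta_0,\dots,\theta_{N-1})$ gives $|F|\leq2\xi^N$. The reward $\xi^{-1}\1_{\{\xi>0,\,|y|\leq2\xi^N\}}$ then has infinite expectation, although it belongs to $L^q$ for every $q<N+1$.
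\end{enumerate}
\end{remark}

\subsection{Analytic models with one endogenous variable}

For $n\geq2$ we do not claim that freeness is necessary for a given family. For identified analytic families with $n=1$, the answer is complete.

\begin{corollary}\label{scalar}
Let $n=1$. Let $\ZZ$ be a closed ball, $\Theta$ a nonempty open set and $\Xi$ a connected open set. Suppose that $F$ is real analytic and that, for every $u\in\ZZ\times\Theta$, the $N+D$ functions $\partial_{u_i}F(u,\cdot)$ are linearly independent on $\Xi$.
\begin{enumerate}[(i)]
\item For all data satisfying Assumption A with bounded $w$, the model is solvable outside a set of parameters of dimension at most one.
\item For every $C^1$ curve $\vartheta:(0,1)\to\Theta$, there is a one-step model which has no optimal policy at any point of the curve.
\end{enumerate}
Consequently, all the models in (i) are solvable at almost every parameter if and only if $D\geq2$.
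\end{corollary}

\begin{proof}
(i) There is nothing to prove if $D=1$. For $D\geq2$, it suffices by Theorem \ref{main} to check (F1) with $s=d-1>N$. Fix $u$ and put $G_i=\partial_{u_i}F(u,\cdot)$. By analyticity, these $d$ functions are independent on any open ball contained in $\Xi$. Such a ball therefore contains $d$ points at which their values form an invertible matrix. By the Weierstrass theorem, some polynomial curve $\chi:[0,1]\to\Xi$ passes close enough to these points for the functions $G_i\circ\chi$ to be independent. Being analytic, they have a nonzero Wronskian at some $\tau_0\in(0,1)$.

Now consider the Wronskian at $\tau=0$ of the functions $G_i(\xi+\chi(\tau_0+\tau)-\chi(\tau_0))$. It is analytic in $\xi\in\Xi$ and nonzero at $\xi=\chi(\tau_0)$. Hence it is nonzero for almost every $\xi$, and at such points $F$ is $(d-1)$-free.

(ii) Condition \eqref{effective} holds by analyticity. Let $z_0$ be the centre of $\ZZ$, and put $z(\tau)=z_0+\epsilon\psi(\tau)e_1$, with $\epsilon>0$ so small that $z(\tau)\in\ZZ$ for all $\tau$. Let $E$ be the set of points $(F(z(\tau),\vartheta(\tau),\xi),\xi)$ with $0<\tau<1$, $\xi\in\Xi$ and $\partial_{z_1}F(z(\tau),\vartheta(\tau),\xi)\neq0$. As before, $E$ is measurable. Its sections are null, by Lemma \ref{sawyer} applied to $h(y,\tau)=F(z_0+\epsilon ye_1,\vartheta(\tau),\xi)$. Lemma \ref{nonexistence} gives the result.

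If $D=1$, the curve in (ii) may fill an interval. This proves the last assertion.
\end{proof}

\appendix

\section{Appendix: Sawyer's lemma}

For completeness, we prove Lemma \ref{sawyer}.

\medskip
\begin{proof}
Write $\tau=\sum_{k\geq2}d_k/k!$, where $d_k=\lfloor k!\tau\rfloor-k\lfloor(k-1)!\tau\rfloor\in\{0,\dots,k-1\}$. Choose a sequence $(q_k)$ with $|q_k|\leq\sqrt k$ which has every real number as a limit point, and set
$$\psi(\tau)=\sum_{k\geq2}q_kd_k/k! .$$
An interval of rank $k$ is a set $[i/k!,(i+1)/k!)\cap(0,1)$. The digits $d_2,\dots,d_k$ are constant on it, and the oscillation of $\psi$ on intervals of rank $k$ tends uniformly to zero. For fixed $q\in\RR$, on an interval $J$ of rank $k-1$,
\begin{equation}\label{osc}
\mathrm{osc}_J\big(\psi(\tau)-q\tau\big)\leq\frac{|q_k-q|}{(k-1)!}+\sum_{l>k}\frac{\sqrt l+|q|}{(l-1)!}=\big(|q_k-q|+O(k^{-1/2})\big)|J| .
\end{equation}

The set of $\tau$ with $\partial_1h(\psi(\tau),\tau)\neq0$ is covered by countably many intervals $I$, each of some rank, such that $\{(\psi(\tau),\tau):\tau\in I\}$ lies in a compact rectangle on which $h$ is $C^1$ and $\partial_1h\neq0$. It suffices to treat one such $I$.

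Let $\epsilon>0$. By uniform continuity, $I$ splits into finitely many intervals $I'$ of higher rank with the following property: for some $q=q(I')$, we have $|q\,\partial_1h+\partial_2h|\leq\epsilon$ on the convex hull of $\{(\psi(\tau),\tau):\tau\in I'\}$. Let $k\to\infty$ along a subsequence for which $q_k\to q$. By the mean value theorem and \eqref{osc}, the oscillation of $h(\psi(\tau),\tau)$ on each interval $J\subset I'$ of rank $k-1$ is at most $(\epsilon+o(1))|J|$, uniformly in $J$. Hence the image of $I'$ has outer measure at most $\epsilon|I'|$, and the image of $I$ has outer measure at most $\epsilon|I|$. As $\epsilon$ is arbitrary, this image is null.
\end{proof}

\end{document}
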